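# Multiplicative decompounding with unknown additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $J$ independent multiplicative compound Poisson processes at equidistant dates, through an additive noise of unknown law, and we estimate the density of the jump factor $X$. Suppose that $\mathbb E\log X<0<\mathbb P(X>1)$, and let $\kappa>0$ solve $\mathbb E X^\kappa=1$. For a density of regularity $\beta$ with compact support in $(0,\infty)$, we construct an estimator whose mean integrated squared error is of order $J^{-2\beta/(2\beta+1+\kappa)}$ for every noise with finite variance. This rate is minimax for Gaussian noise, even of known variance. The difficulty of the inverse problem is therefore set by the Cramér exponent of the jumps. The rate requires an observation time of order $\log J$, with a sharp constant. We also find the optimal exponents for shorter observation times.

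**MSC2020 subject classifications:** 62C20, 62G07, 62M05.

## 1. Introduction

### 1.1. Motivation

Decompounding is the recovery of the jump law of a compound Poisson process from discrete observations [BG03, DK19]. Garnier [Gar24] studies two extensions of this problem. We recall both, since our question lies between them.

*Decompounding with unknown noise.* In the first, $J$ independent compound Poisson processes, called channels, are observed with an additive error of unknown law. Dividing the characteristic functions at two dates removes the noise. The resulting rates [Gar24, Table 1] are those of deconvolution [Fan91]. For Gaussian noise and a jump density of regularity $\beta$, the rate is $(\log J)^{-\beta}$. The related model with a Brownian perturbation is treated in [Gug07].

*Multiplicative decompounding.* In the second, the process $W_t=\prod_{k\le N_t}X_k$ is observed without noise. The density $f$ of the $X_k$ is estimated through the Mellin transform [Gar24, Section 3].

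Both models are motivated by the experiments of Robert et al. [ROR+18]. There, $W_t$ is the fitness of a bacterial lineage, and each mutation multiplies it by a random factor. The first model is written for $\log W_t$, so it presupposes an error proportional to the fitness. If the error has a fixed size on the scale of $W$ itself, the observations are

$$Z_i^j=W^j_{i\Delta}+\varepsilon_i^j,\qquad W_t^j=\prod_{k=1}^{N_t^j}X_k^j,\qquad 0\le i\le n,\quad 1\le j\le J.\tag{1}$$

Now the Fourier transform factorises only the noise, and the Mellin transform only the dynamics. We ask how much an unknown additive noise costs in multiplicative decompounding.

One might expect logarithmic rates for Gaussian noise. The following heuristic suggests otherwise when some mutations are beneficial. A channel that climbs to level $m$ is measured with relative error $1/m$, so it shows $f$ at resolution $1/m$. By the Cramér–Lundberg estimate, about $Jm^{-\kappa}$ channels ever reach that level. Balancing a squared bias $m^{-2\beta}$ with a variance $m/(Jm^{-\kappa})$ gives a polynomial rate. We prove that this rate is attainable and that the other observations cannot improve it.

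The idea that a few precise observations can determine a rate has precedents. Delaigle and Meister [DM08] obtain the optimal rates for deconvolution with known heteroscedastic errors, and these can be polynomial for Gaussian errors. Holzmann and Meister [HM20] show how the tail of an observed design determines the rate in random coefficient regression. Both works concern independent observations. In (1) the levels are hidden, dependent and generated by $f$ itself, and the noise law is unknown. To our knowledge, no rate has been established for this model.

### 1.2. Main results and organisation of the article

In Section 2.2, we define an estimator that uses the two observations following the first crossing of a high level. Theorem 1 in Section 2.3 bounds its risk.

In Section 2.4, we determine the local minimax rate in terms of the horizon $T=n\Delta$ (Theorems 2 and 3). Let $\lambda$ be the jump intensity and $\psi(z)=\lambda(\mathbb EX^z-1)$. The rate is

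$$J^{-\frac{2\beta}{2\beta+1+\kappa}}\qquad\text{when}\qquad \liminf\frac{T}{\log J}>\frac1{(2\beta+1+\kappa)\psi'(\kappa)},$$

and this threshold is sharp. We give the optimal exponent below the threshold. Already for $n=3$, the risk under Gaussian noise decays faster than any power of $\log J$. If $X\le1$, this is impossible for every horizon.

In Section 2.5, we choose the level from the data (Theorem 4). Section 3 contains the proofs, and Appendix A contains three auxiliary lemmas.

## 2. Multiplicative decompounding with additive noise

### 2.1. Notation

Let $X$ have density $f$ on $(0,\infty)$, and let $g(x)=e^xf(e^x)$ be the density of $\log X$. We use the norm of [Gar24, Section 3],

$$\|f\|^2=\int_0^\infty xf(x)^2\,dx=\|g\|_2^2.$$

Put $\theta=\lambda\Delta$. The Mellin transforms of $X$ and $W_\Delta$ are

$$\mathcal M_f(u)=\mathbb EX^{\mathrm iu},\qquad \mathcal M_\Delta(u)=\mathbb EW_\Delta^{\mathrm iu}=e^{\theta(\mathcal M_f(u)-1)}.$$

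In particular, $|\mathcal M_\Delta|\ge e^{-2\theta}$. We also set

$$\psi_f(z)=\lambda(\mathbb EX^z-1),\qquad \Pi_f(y,t)=\mathbb P\Big(\sup_{s\le t}W_s\ge y\Big).$$

Since $W_t^ze^{-t\psi_f(z)}$ is a martingale,

$$\Pi_f(y,t)\le y^{-z}e^{t\psi_f(z)_+},\qquad y,z>0.\tag{2}$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. Statistical setting

We observe (1). The $N^j$ are Poisson processes of intensity $\lambda$, the $X_k^j$ have density $f$, and the $\varepsilon_i^j$ have a common law $P$. All these variables are independent. The constants $\lambda$ and $\Delta$ are fixed and known, and $n$ may depend on $J$.

Unlike [Gar24], we include the initial measurement $Z_0^j=1+\varepsilon_0^j$. It serves as an error sample, as in [Neu97].

**Assumptions.** Fix $\beta,L,\sigma>0$ and $B,D>1$.

- **(H1)** The density $f$ is supported in $[1/B,B]$, and $\int(1+u^2)^\beta|\mathcal M_f(u)|^2du\le L$. We write $f\in\mathcal S(L)$.
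- **(H2)** $\mathbb E\varepsilon^2\le\sigma^2$.
- **(H3)** $\mathbb Ee^{|\varepsilon|/\sigma}\le D$.
- **(H4)** The noise has a positive $C^\infty$ density $f_\varepsilon$, and $\int (f_\varepsilon^{(j)})^2/f_\varepsilon\le(Dj)^{Dj}$ for all $j\ge1$.

The main upper bound needs only (H1) and (H2). The noise may be discrete or uncentred, and its characteristic function may vanish outside an interval. We need (H3) only for short horizons, and (H4) only for lower bounds. Gaussian noise satisfies (H2)–(H4) for suitable $\sigma$ and $D$.

*Construction of the estimator.* We invert the noise on a fixed band of low frequencies only. Choose $b>0$ and a real Schwartz function $K$ such that

$$\int K(x)e^{\mathrm ivx}dx=1\quad\text{for }|v|\le2b,\qquad \|K'\|_1\le\frac1{4\sigma}.$$

The second condition is obtained by dilation. For a probability measure $P$, define the following commuting operators on bounded Borel functions:

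$$A_P\phi(x)=\int\phi(x+e)P(de),\qquad\mathcal K\phi=K*\phi,\qquad R_P=\mathcal K(I-A_P).$$

If $\int|e|P(de)\le2\sigma$, then $\|R_P\|\le2\sigma\|K'\|_1\le1/2$. As in the proof of Wiener's lemma, $Q_P=\sum_{l\ge0}R_P^l$ is then well defined, and $\|Q_P\|\le2$.

Let $\hat P$ be the empirical law of the $Z_0^j-1$. We replace it by the Dirac mass at $0$ if its first absolute moment exceeds $2\sigma$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

$$\phi_{u,a}(x)=\chi(x/a)\,x^{\mathrm iu},$$

with value $0$ for $x\le a$. The local frequency of this function is $u/x$. It therefore stays in the band when $a$ is a large multiple of $|u|$.

For an integer $m\ge1$, set

$$\delta=\frac1{(1+\theta)\log B},\quad r=\lceil2+4/\beta\rceil,\quad c_0=\max(16,\sigma,2\delta/b),\quad y_m=8B^rc_0m.$$

Let $a_k=c_0\sqrt m$ for $0\le k\le\sqrt m$, and $a_k=c_0m$ for $\sqrt m<k\le m$. Fix integers $q\ge1$ and $n'$ with $q+2\le n'\le n$. In channel $j$, define

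$$\nu=\nu_m^j=\min\{i\ge q:\ Z^j_{i-q+1},\dots,Z_i^j\ge y_m\}.$$

The channel is *selected* if $\nu\le n'-2$. Requiring $q$ consecutive exceedances protects against large errors. For $0\le k\le m$, let

$$U_k^j=\mathbf 1_{\{\nu\le n'-2\}}\,(Q_{\hat P}\phi_{-k\delta,\,y_m/4})(Z^j_{\nu+1})\,(Q_{\hat P}\phi_{k\delta,\,a_k})(Z^j_{\nu+2}),\qquad U_k=\sum_{j=1}^JU_k^j.$$

With $\operatorname{Log}$ the principal branch, we take a discrete distinguished logarithm:

$$\hat{\mathcal M}_k=1+\frac1\theta\sum_{l=1}^k\operatorname{Log}\frac{U_l}{U_{l-1}},\qquad \hat{\mathcal M}_{-k}=\overline{\hat{\mathcal M}_k}.$$

Finally, $\hat f_m$ is the projection on the ball $\{\|\cdot\|^2\le L\}$ of the function

$$x\mapsto\frac\delta{2\pi}\sum_{|k|\le m}\hat{\mathcal M}_k\,x^{-1-\mathrm ik\delta}\,\mathbf 1_{\{|\log x|\le\pi/\delta\}}.$$

We set $\hat f_m=0$ if some $U_k$ vanishes. The loss $\|\hat f_m-f\|^2$ never exceeds $4L$.

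### 2.3. Risk bounds

Let $\rho_m$ be the probability that a channel is selected. False selections will be controlled by

$$e_m=n'\eta_m^q+n'\eta_m\,\Pi_f(y_m/2,T),\qquad\text{where }\eta_m=\mathbb P(\varepsilon\ge y_m/2).$$

**Theorem 1.** *Assume (H1) and (H2). If $\rho_m>0$ and $e_m\le\rho_m/2$, then*

$$\mathbb E\|\hat f_m-f\|^2\le C\Big(m^{-2\beta}+\frac m{J\rho_m}\Big),$$

*where $C$ does not depend on $f$, $P$, $J$, $n$, $n'$, $q$ or $m$. Moreover, for every $m$,*

$$\rho_m\ge(e^{-\theta}/2)^q\ \Pi_f\big(2y_m,(n'-q-1)\Delta\big).\tag{3}$$

We call $m$ *admissible* if it is a power of two and

$$2Je_m\le m^{2\beta+1}\le J\rho_m/6.\tag{4}$$

For such $m$, the risk of $\hat f_m$ is at most $Cm^{-2\beta}$.

### 2.4. Speed of convergence

The rate depends on the jump law, so we work locally. Fix a continuous density $f_0\in\mathcal S(L_0)$ with $L_0<L$, and let

$$\mathcal V_J=\{f\in\mathcal S(L):\ |f-f_0|\le f_0/\log J\}.$$

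Write $\psi=\psi_{f_0}$ and $\bar x=\max\operatorname{supp}f_0$. Unless stated otherwise, we assume

$$\mathbb E_{f_0}\log X<0,\qquad \bar x>1.\tag{5}$$

The strictly convex function $\psi$ then has a unique positive root $\kappa$, and $\psi'(\kappa)>0$. Define

$$\gamma(\tau)=\min_{z\ge\kappa}\frac{1+\tau\psi(z)}{2\beta+1+z},\qquad \tau^*=\frac1{(2\beta+1+\kappa)\psi'(\kappa)}.$$

The derivative of the quotient has the sign of $\tau\psi'(z)(2\beta+1+z)-1-\tau\psi(z)$. This expression increases from $\tau/\tau^*-1$ to infinity. Hence $\gamma(\tau)=1/(2\beta+1+\kappa)$ for $\tau\ge\tau^*$, and $\gamma(\tau)$ is strictly smaller for $\tau<\tau^*$. For $\tau\le\tau^*$, the minimiser $z_\tau$ satisfies

$$\gamma(\tau)=\tau\psi'(z_\tau),\qquad(2\beta+1+z_\tau)\gamma(\tau)=1+\tau\psi(z_\tau).\tag{6}$$

| Case | Horizon | Rate |
|---|---|---|
| (L) | $\liminf T/\log J>\tau^*$ | $J^{-2\beta/(2\beta+1+\kappa)}$, up to constants |
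| (M) | $T/\log J\to\tau\in(0,\tau^*]$ | $J^{-2\beta\gamma(\tau)+o(1)}$ |
| (S) | $n\ge3$ and $T=o(\log J)$ | $\exp\Big(-(2\beta\log\bar x+o(1))\dfrac{\log J}{\log((\log J)/T)}\Big)$ |

*Table 1. Local minimax rates for long, moderate and short horizons.*

We write $\gamma=\gamma(\tau^*)$ in case (L) and $\gamma=\gamma(\tau)$ in case (M). We take $n'=\min(n,\lceil\log^2J\rceil)$. The next two theorems hold for large $J$, with constants that may depend on $f_0$, $q$ and $D$.

**Theorem 2.** *Make one of the following assumptions:*

- *we are in case (L) or (M), (H2) holds, and $2q+2\beta+1>1/\gamma$;*
- *we are in case (L), (M) or (S), (H2) and (H3) hold, and $q=1$.*

*Then there is $m=m_J$, admissible for all $f\in\mathcal V_J$ and all such noise laws, for which $\sup_{f,P}\mathbb E\|\hat f_m-f\|^2$ is bounded above by the rate in Table 1.*

**Theorem 3.** *Assume (H4), and let*

$$\mathcal R_J=\inf_{\hat f}\sup_{f\in\mathcal V_J}\mathbb E\|\hat f-f\|^2,$$

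*where $\hat f$ may use all the observations, $f_0$ and the noise law. Then $\mathcal R_J$ is bounded below by the rate in Table 1. The lower bound of case (L) holds for every $n$.*

*If (5) is replaced by $\bar x\le1$, then $\mathcal R_J\ge(\log J)^{-C}$ for every $n$.*

**Remark.** In case (L), Gaussian noise costs as much as an ordinary smooth noise of degree $\kappa/2$ costs in classical deconvolution. For example, if $\mathbb EX=1$, the rate is $J^{-\beta/(\beta+1)}$. Once $T$ exceeds $\tau^*\log J$ by a fixed factor, longer observation does not change the order of the risk.

### 2.5. The adaptive procedure

The cutoff in Theorem 2 depends on $f_0$. It can be replaced by a simple count. Let $J\ge2$, and let $\mathcal N_m$ be the number of selected channels among the first $J_1=\lfloor J/2\rfloor$. Put

$$\hat m=\max\{m\in\{1,2,4,\dots\}:\ \mathcal N_m\ge m^{2\beta+1}\},$$

with $\hat m=1$ if this set is empty. Let $\hat f$ be the estimator $\hat f_{\hat m}$ computed from the remaining channels.

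**Theorem 4.** *Assume (H1) and (H2). For every admissible $m_0$,*

$$\mathbb E\|\hat f-f\|^2\le Cm_0^{-2\beta}.$$

*In particular, $\hat f$ attains the rates of Theorem 2.*

Under (H3), a single estimator with $q=1$ thus achieves all of Table 1 without knowing $\kappa$, $\bar x$ or $P$.

## 3. Proofs

### 3.1. Proof of Theorem 1

We write $y=y_m$ and omit the channel index when possible.

**Step 1 – Selection.** Let $\mathsf h$ be the first time at which $W\ge2y$. Suppose that $\mathsf h\le(n'-q-1)\Delta$ and that no jump occurs in $(\mathsf h,\mathsf h+q\Delta]$. If the errors at the first $q$ dates from $\mathsf h$ onwards are at least $-y$, the channel is selected. Since $\mathbb P(\varepsilon\ge-y)\ge1/2$, the strong Markov property gives (3).

Now suppose that the channel is selected and $W_{\nu\Delta}<y/2$. If $W$ stays below $y/2$ on $[0,T]$, then $q$ consecutive errors are at least $y/2$. Otherwise $W$ reaches $y/2$, and at least one of the first $n'$ errors is at least $y/2$. By independence,

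$$\mathbb P(\nu\le n'-2,\ W_{\nu\Delta}<y/2)\le e_m.$$

Put $w=W_{(\nu+1)\Delta}$. With probability $e^{-\theta}$, no jump occurs between the dates $\nu$ and $\nu+1$. Therefore

$$\varpi:=\mathbb E\big[\mathbf 1_{\{\nu\le n'-2\}}\chi(4w/y)\big]\ge e^{-\theta}(\rho_m-e_m)\ge e^{-\theta}\rho_m/2.\tag{7}$$

**Step 2 – Inversion of the noise.** From $(I-R_P)Q_P=I$, we get

$$A_PQ_P-I=Q_P(I-A_P)(\mathcal K-I).$$

Each function $\phi=\phi_{u,a}$ appearing in $U_k^j$ satisfies $a\ge c_0\sqrt m$ and $|u|\le ab/2$. Lemma 5 gives

$$\|A_PQ_P\phi-\phi\|_\infty\le4\|\mathcal K\phi-\phi\|_\infty\le Cm^{-\beta-1/2}.\tag{8}$$

By the resolvent identity,

$$\|Q_{\hat P}-Q_P\|\le d:=4\Big\|\int K(\cdot+e)(\hat P-P)(de)\Big\|_1\le4.$$

By Chebyshev's inequality, the empirical law is replaced by a Dirac mass with probability at most $1/J$. Using $\|h\|_1^2\le\pi\int(1+x^2)h(x)^2dx$ and (H2), we obtain

$$\mathbb Ed^2\le\frac{16}J+\frac{16\pi}J\int(1+x^2)\,\mathbb EK(x+\varepsilon)^2dx\le\frac CJ.\tag{9}$$

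**Step 3 – Bias and variance of $U_k$.** The measure $\hat P$ is independent of all observations at dates $i\ge1$. Given $\hat P$, the $U_k^j$ are therefore i.i.d., with variance at most $16\rho_m$. Replacing $Q_{\hat P}$ by $Q_P$ changes their conditional mean by at most $4d\rho_m$.

Put $u=k\delta$ and $V=W_{(\nu+2)\Delta}/w$. Since $\nu$ is a stopping time, the variables $w,V,\varepsilon_{\nu+1},\varepsilon_{\nu+2}$ are independent given selection. The two errors have law $P$, and $V$ has the law of $W_\Delta$. By (8),

$$\mathbb E[U_k^j\mid\hat P]=\mathbb E\big[\mathbf 1_{\{\nu\le n'-2\}}\chi(4w/y)\big(\mathcal M_\Delta(u)-E_k(w)\big)\big]+O\big(\rho_m(d+m^{-\beta-1/2})\big),$$

where, for fixed $w$,

$$E_k(w)=\mathbb E\big[(1-\chi(wV/a_k))V^{\mathrm iu}\big].$$

We claim that $|E_k(w)|\le Cm^{-\beta-1/2}$ for all $w\ge y/4$. There are two cases.

- If $k\le\sqrt m$, the integrand vanishes unless $V<m^{-1/2}$. The claim follows from Markov's inequality, because $\mathbb EV^{-2\beta-1}\le\exp(\theta B^{2\beta+1})$.
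- If $k>\sqrt m$, the integrand vanishes unless $V<B^{-r}$, which requires more than $r$ jumps. Given $l>r$ jumps, its expectation is $\int(1-\chi(we^x/a_k))g^{*l}(x)e^{\mathrm iux}dx$. The first factor is a translate of $1-\chi(e^x)$, whose derivatives are bounded. By Lemma 6, integrating by parts $\lceil2\beta+1\rceil$ times bounds the integral by $Cm^{-\beta-1/2}$, uniformly in $l$ and $w$.

Set $\bar U_k=U_k/(J\varpi)$. The claim, (7) and (9) give

$$\mathbb E|\bar U_k-\mathcal M_\Delta(k\delta)|^2\le C\Big(m^{-2\beta-1}+\frac1{J\rho_m}\Big)=:v,\qquad0\le k\le m.\tag{10}$$

**Step 4 – The logarithm.** Let $\Omega$ be the event that $|\bar U_k-\mathcal M_\Delta(k\delta)|\le e^{-2\theta}/2$ for all $0\le k\le m$. By (10), $\mathbb P(\Omega^c)\le Cmv$.

On $\Omega$, the numbers $\Theta_k=\operatorname{Log}(\bar U_k/\mathcal M_\Delta(k\delta))$ satisfy

$$|\operatorname{Im}\Theta_k|\le\pi/6,\qquad|\Theta_k|\le2e^{2\theta}|\bar U_k-\mathcal M_\Delta(k\delta)|.$$

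The number

$$\theta\big(\mathcal M_f(l\delta)-\mathcal M_f((l-1)\delta)\big)+\Theta_l-\Theta_{l-1}$$

is a logarithm of $U_l/U_{l-1}$. Its imaginary part has modulus at most $\theta\delta\log B+\pi/3<\pi$, so it is the principal one. Summing over $l$ yields

$$\hat{\mathcal M}_k-\mathcal M_f(k\delta)=(\Theta_k-\Theta_0)/\theta.$$

The function $g$ is supported in $[-\pi/\delta,\pi/\delta]$, and the projection does not increase the loss. Parseval's identity for Fourier series gives

$$\mathbb E\|\hat f_m-f\|^2\le\frac\delta{2\pi}\sum_{|k|>m}|\mathcal M_f(k\delta)|^2+Cmv+4L\,\mathbb P(\Omega^c).$$

The first term is at most $Cm^{-2\beta}$ by Lemma 6. ∎

### 3.2. Proof of Theorem 2

We check (4). All estimates are uniform over $f\in\mathcal V_J$.

**Step 1 – Crossing probabilities.** For $z\ge0$, we have $|\psi_f(z)-\psi(z)|\le\lambda B^z/\log J$. The positive root of $\psi_f$ is thus $\kappa_f=\kappa+O(1/\log J)$. By (2),

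$$\Pi_f(y,T)\le y^{-\kappa_f}\le Cy^{-\kappa},\qquad1\le y\le J.\tag{11}$$

For a lower bound, we use the exponential change of measure of ruin theory [AA10]. Fix $z\ge\kappa$. Let $\tilde{\mathbb P}$ be the law under which the jumps have intensity $\lambda x^zf_0(x)\,dx$. Up to time $t$,

$$\frac{d\mathbb P_f}{d\tilde{\mathbb P}}=e^{t\psi(z)}\,W_t^{-z}\prod_{k\le N_t}\frac f{f_0}(X_k).$$

Let $\mathsf h$ be the first time at which $W\ge y$, so that $W_{\mathsf h}\le By$. Under $\tilde{\mathbb P}$, the law of large numbers gives $\mathsf h/\log y\to1/\psi'(z)$ as $y\to\infty$. It also gives $N_{\mathsf h}\le C\log y$ with probability tending to one. On that event and for $y\le J$, the product is at least $(1-1/\log J)^{C\log J}\ge c$.

Consequently, if $y\to\infty$, $y\le J$ and $\liminf t/\log y>1/\psi'(z)$, then

$$\Pi_f(y,t)\ge c\,y^{-z}\exp\Big((1-o(1))\frac{\psi(z)}{\psi'(z)}\log y\Big).\tag{12}$$

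**Step 2 – Cases (L) and (M).** Under (H2), $\eta_m\le Cm^{-2}$.

In case (L), take a power of two $m\in[c_1J^\gamma/2,c_1J^\gamma]$. Since $\tau^*=\gamma/\psi'(\kappa)$, we may apply (3) and (12) with $z=\kappa$. This gives $\rho_m\ge cm^{-\kappa}$, with $c$ independent of $c_1$. The right inequality in (4) follows if $c_1$ is small. The condition on $q$ reads $2q>\kappa$, so (11) gives

$$Je_m\le CJ\log^2J\,(m^{-2q}+m^{-2-\kappa})=o(m^{2\beta+1}).$$

In case (M), take $z=z_\tau$ and a power of two $m\asymp J^{\alpha\gamma}$, where $\alpha<1$ is fixed. By (3), (6) and (12),

$$J\rho_m\ge J^{1-\alpha(z\gamma-\tau\psi(z))+o(1)}=J^{1-\alpha+o(1)}m^{2\beta+1}.$$

By (2),

$$\frac{Je_m}{m^{2\beta+1}}\le C\log^2J\,\Big(J^{1-(2q+2\beta+1)\alpha\gamma}+J^{1+\tau\psi(z)-(2\beta+3+z)\alpha\gamma}\Big).$$

Both exponents are negative at $\alpha=1$, hence for $\alpha$ close to $1$. Thus $m$ is admissible for large $J$. We conclude by letting $\alpha\uparrow1$ slowly.

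Under (H3) with $q=1$, we have $e_m\le2n'De^{-cm}$. The left inequality in (4) is then immediate in both cases.

**Step 3 – Case (S).** Put

$$s_J=\frac{\log J}T\to\infty,\qquad \ell_J=\frac{\log J}{\log s_J}\ge\frac{c\log J}{\log\log J}.$$

Fix $x\in(1,\bar x)$ and $\alpha\in(0,1)$. Take a power of two $m$ with $\log m\sim\alpha\ell_J\log x$, and let $k=\lceil\log(2y_m)/\log x\rceil\sim\alpha\ell_J$.

The level $2y_m$ is reached if exactly $k$ jumps, all at least $x$, occur before time $(n-2)\Delta\ge T/3$. By (3),

$$\rho_m\ge c\,e^{-\lambda T}(cT/k)^k\ge J^{-\alpha+o(1)}.$$

Since $m=J^{o(1)}$ and $e_m\le2nDe^{-cm}=o(1/J)$, the cutoff $m$ is admissible. We let $\alpha\uparrow1$ and $x\uparrow\bar x$ slowly. ∎

### 3.3. Proof of Theorem 3

We show that a jump made at level $w\le m$ carries little information on oscillations of $f$ at scale $1/m$. To do so, we split off a smooth component of the jump law and integrate by parts against it. This splitting is a known device in Malliavin calculus; see for instance [BC16].

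The integer $p\ge1$ and the number $m$ are chosen in Steps 5 and 6. They always satisfy $m\le J$ and $m^\beta\ge\log J$. The constants in Steps 1–4 depend on neither of them.

**Step 1 – The hypotheses.** Let $g_0$ be the density of $\log X$ under $f_0$. Choose a compact interval $I$ of positive length on which $g_0\ge c$. Put $s=\lceil\beta\rceil+1$.

Let $H$ be the multiple of $(x(1-x))^{p+s}\mathbf 1_{[0,1]}(x)$ for which $h=H^{(p)}$ satisfies $\|h\|_2=1$. Then $\int h=0$ and $h\in C^{s-1}(\mathbb R)$. Poincaré's inequality gives $\|H\|_2\le1$.

A polynomial $F$ of degree $d$ on $[0,1]$ satisfies the Nikolskii inequality $\|F\|_\infty\le(d+1)\|F\|_2$ and the Markov inequality $\|F'\|_\infty\le2d^2\|F\|_\infty$. Hence $\|h^{(j)}\|_\infty\le Cp^{2s}$ for $j<s$.

Take $M\ge cm$ disjoint intervals $[x_l,x_l+1/m)\subset I$. With $\mu=c_2p^{-2s}m^{-\beta}$, define

$$H_l(x)=\mu m^{-p}H(m(x-x_l)),\qquad h_l=H_l^{(p)},\qquad g_\vartheta=g_0+\sum_{l=1}^M\vartheta_lh_l,\quad\vartheta\in[0,1]^M.$$

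Then

$$\|h_l\|_2^2=\mu^2/m,\qquad\|H_l\|_2^2\le m^{-2p}\mu^2/m.\tag{13}$$

For $j<s$, the $j$-th derivative of $g_\vartheta-g_0$ is supported in $I$ and bounded by $Cc_2m^{j-\beta}$. By interpolation, the Sobolev norm of order $\beta$ of $g_\vartheta-g_0$ is at most $Cc_2$. For small $c_2$, every $g_\vartheta$ therefore corresponds to a density $f\in\mathcal V_J$.

We use Assouad's lemma [Tsy09, Theorem 2.12]. It states that if neighbouring vertices of $\{0,1\}^M$ give laws within total variation $1/2$, then every estimator of the vertex has maximal expected Hamming loss at least $M/4$. Each wrong coordinate costs at least $\|h_l\|_2^2/4$. Under this total variation condition,

$$\mathcal R_J\ge c\,p^{-4s}m^{-2\beta}.\tag{14}$$

**Step 2 – Removing late observations.** Let $z_0=\min(1,\kappa/2)$, or $z_0=1$ if $\bar x\le1$. Then $\psi_f(z_0)\le-c$ on $\mathcal V_J$.

By (H4), $\|f_\varepsilon'\|_1<\infty$. The laws of $w+\varepsilon$ and $\varepsilon$ are thus within total variation $\min(1,Cw)\le Cw^{z_0}$. Replacing all observations after date $i_0$ by pure noise changes the law of the data by at most

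$$CJ\sum_{i>i_0}\mathbb EW_{i\Delta}^{z_0}\le CJ\sum_{i>i_0}e^{-ci\Delta}.$$

This is at most $1/8$ for some $i_0=O(\log J)$. It therefore suffices to prove that neighbouring laws are within $1/4$ when $T\le C\log J$. We assume this bound on $T$ from now on.

**Step 3 – Decomposition into blocks.** Let $\zeta$ be the density on $I$ given by Lemma 7. Fix $a>0$ such that $a\zeta\le g_0/4$, and write

$$g_\vartheta=a\zeta+(1-a)g^\circ.$$

Then $g^\circ$ is a density, and $g^\circ\ge c$ on $I$. Each jump may be generated as *smooth* with probability $a$, with log-size density $\zeta$. Otherwise it is *ordinary*, with log-size density $g^\circ$.

In one channel, let $t_1<t_2<\cdots$ be the times of the smooth jumps, and put $t_0=0$. The $k$-th block is $[t_{k-1},t_k)$. Let $R_k$ be its number of ordinary jumps. Fix $l$ and set

$$\mathsf s=\frac{h_l}{(1-a)g^\circ},\qquad S_k=\sum_\xi\mathsf s(\xi),\qquad S=\sum_{k\ge1}\mathbf 1_{\{t_{k-1}\le T\}}S_k.$$

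Here $\mathsf s=0$ outside $I$, and $\xi$ runs over the log-sizes of the ordinary jumps in block $k$.

The variable $S$ is the score for $\vartheta_l$ of the labelled path, stopped at the first smooth jump after $T$. For any statistic $F$ with values in $[0,1]$, we thus have $\partial_{\vartheta_l}\mathbb EF=\mathbb E[F\sum_jS^j]$. Differentiation is justified because $\mathsf s$ is bounded and the number of jumps has an exponential moment. The channels are independent and the scores are centred, so

$$|\partial_{\vartheta_l}\mathbb EF|\le\sqrt{J\mathcal I},\qquad\mathcal I=\mathbb E\big[\mathbb E[S\mid Z]^2\big],$$

where $Z=(Z_0,\dots,Z_n)$. It remains to prove that $J\mathcal I\le1/16$, uniformly in $\vartheta$ and $l$.

Let $\mathcal G_k$ be generated by all jump times and types, by $W_{t_1},\dots,W_{t_k}$, and by the observations made before $t_k$. Put $\mathcal G=\bigvee_k\mathcal G_k$, which contains $\sigma(Z)$. Given $\mathcal G_k$, the remaining variables generating $\mathcal G$ are independent of $S_k$. Hence

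$$D_k:=\mathbb E[S_k\mid\mathcal G]=\mathbb E[S_k\mid\mathcal G_k].$$

Since $\int h_l=0$, we have $\mathbb E[D_k\mid\mathcal G_{k-1}]=0$. Jensen's inequality and orthogonality give

$$\mathcal I\le\sum_{k\ge1}\mathbb E\big[\mathbf 1_{\{t_{k-1}\le T\}}D_k^2\big].\tag{15}$$

**Step 4 – The information carried by one jump.** Condition on the jump times and types. Fix an ordinary jump of block $k$, with log-size $\xi$. Let $\xi'$ be the log-size of the smooth jump at $t_k$. Let $\mathcal H_0$ be generated by the times, the types and the sizes of all other jumps. Then

$$\mathcal H:=\mathcal H_0\vee\sigma(\xi+\xi',Z)\supset\mathcal G.$$

Let $O$ be the set of observation dates between these two jumps. For $i\in O$, we have $W_{i\Delta}=w_ie^\xi$, where $w_i$ is $\mathcal H_0$-measurable. At all other dates, $W$ is determined by $\mathcal H_0$ and $\xi+\xi'$. The density of $\xi$ given $\mathcal H$ is therefore proportional to $g^\circ\Gamma$, where

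$$\Gamma(x)=\zeta(\xi+\xi'-x)\prod_{i\in O}f_\varepsilon(Z_i-w_ie^x).$$

Now $\int h_l\Gamma=(-1)^p\int H_l\Gamma^{(p)}$, and $\Gamma^{(p)}$ vanishes wherever $\Gamma$ does. It follows that

$$\mathbb E[\mathsf s(\xi)\mid\mathcal H]=\mathbb E[\tilde{\mathsf s}\mid\mathcal H],\qquad\tilde{\mathsf s}=\frac{(-1)^pH_l(\xi)}{(1-a)g^\circ(\xi)}\,\frac{\Gamma^{(p)}(\xi)}{\Gamma(\xi)}.\tag{16}$$

By the Leibniz rule, $\Gamma^{(p)}(\xi)/\Gamma(\xi)$ is a sum of $(1+|O|)^p$ terms, counted with multiplicity, of the form

$$\pm\frac{\zeta^{(j_0)}}{\zeta}(\xi')\prod_{i\in O}\Bigg(\sum_{j=0}^{j_i}{j_i\brace j}(-w_ie^\xi)^j\,\frac{f_\varepsilon^{(j)}}{f_\varepsilon}(\varepsilon_i)\Bigg),\qquad j_0+\sum_{i\in O}j_i=p.$$

The braces denote Stirling numbers of the second kind, whose sum over $j$ is at most $p^{j_i}$. Given $\mathcal H_0$ and $\xi$, the factors in each term are independent. Hence (H4) and Lemma 7 give

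$$\mathbb E\Big[\Big(\frac{\Gamma^{(p)}(\xi)}{\Gamma(\xi)}\Big)^2\,\Big|\,\mathcal H_0,\xi\Big]\le(Cp)^{Cp}\Lambda^{2p},\qquad\Lambda=(1+|O|)\Big(1\vee\max_{i\in O}w_i\Big).$$

We apply Jensen's inequality to each side of the identity in (16) and keep the better bound. By (13),

$$\mathbb E\big[\mathbb E[\mathsf s(\xi)\mid\mathcal H]^2\,\big|\,\mathcal H_0\big]\le(Cp)^{Cp}m^{-2\beta-1}\min(1,\Lambda/m)^{2p}.$$

Let $n_k$ be the number of observation dates in block $k$. Let $W_k^*$ be the supremum of $W$ on the part of this block lying in $[0,T]$. Then

$$\Lambda\le\Lambda_k:=B(1+n_k)(1\vee W_k^*).$$

Also, $D_k^2\le R_k\sum_\xi\mathbb E[\mathsf s(\xi)\mid\mathcal G]^2$. Using $\mathcal G\subset\mathcal H$ in (15), we arrive at

$$\mathcal I\le(Cp)^{Cp}m^{-2\beta-1}G,\qquad G=\mathbb E\sum_{k\ge1}\mathbf 1_{\{t_{k-1}\le T\}}R_k^2\min(1,\Lambda_k/m)^{2p}.\tag{17}$$

**Step 5 – Case (L).** Fix $p$ with $2p>\kappa$. Put

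$$Y_k=B\Big(2+\frac{t_k-t_{k-1}}\Delta\Big),\qquad\Xi_k=\sup_{t_{k-1}\le t<t_k}\frac{W_t}{W_{t_{k-1}}}.$$

Then

$$\min(1,\Lambda_k/m)^{2p}\le(Y_k/m)^{2p}+\min(1,Y_k\Xi_kW_{t_{k-1}}/m)^{2p}.\tag{18}$$

The triple $(R_k,Y_k,\Xi_k)$ is independent of $(t_{k-1},W_{t_{k-1}})$, and its law does not depend on $k$. The variables $R_1$ and $Y_1$ have moments of all orders, which do not depend on $\vartheta$. The first term of (18) thus contributes at most $C(1+T)m^{-2p}$ to $G$.

For the second term, let $f$ correspond to $g_\vartheta$, and put

$$\varphi(z)=(1-a)\int e^{zx}g^\circ(x)\,dx,\qquad\varphi_0(z)=a\int e^{zx}\zeta(x)\,dx.$$

Then $1-\varphi(z)=\varphi_0(z)-\psi_f(z)/\lambda$. When this quantity is positive, summing over the number of ordinary jumps gives

$$\mathbb EW_{t_1}^z=\frac{\varphi_0(z)}{1-\varphi(z)},\qquad\mathbb E\,\Xi_1^z\le\sum_{j\ge0}\varphi(z)^j=\frac1{1-\varphi(z)}.$$

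Consequently, uniformly in $\vartheta$,

$$\mathbb EW_{t_1}^{\kappa_f}=1,\qquad\mathbb EW_{t_1}^{z_0}\le1-c,\qquad\mathbb E\,\Xi_1^{z_1}\le C$$

for some fixed $z_1>\kappa$.

By the first relation, the random walk $(\log W_{t_k})_{k\ge0}$ visits $[j,j+1)$ with probability at most $e^{-\kappa_fj}$, for every $j\in\mathbb Z$. By the second, the expected number of visits from the first one onwards is at most $\sum_k\mathbb P(W_{t_k}\ge e^{-1})\le C$. Since $\kappa_f\to\kappa\in(0,2p)$, we get, for every $v>0$,

$$\sum_{k\ge0}\mathbb E\min(1,W_{t_k}/v)^{2p}\le C\sum_{j\in\mathbb Z}e^{-\kappa_fj}\min(1,e^{j+1}/v)^{2p}\le Cv^{-\kappa_f}.$$

By independence, the second term of (18) contributes to $G$ at most

$$Cm^{-\kappa_f}\,\mathbb E\big[R_1^2(Y_1\Xi_1)^{\kappa_f}\big]\le Cm^{-\kappa}.$$

The last inequality uses Hölder's inequality and (11). Altogether,

$$J\mathcal I\le CJm^{-2\beta-1}\big(m^{-\kappa}+m^{-2p}\log J\big).$$

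This is at most $1/16$ for $m=C_1J^{1/(2\beta+1+\kappa)}$ with $C_1$ large. Then (14) gives the bound of case (L), for every $n$.

**Step 6 – The other cases.** Let $\bar N=\sum_k\mathbf 1_{\{t_{k-1}\le T\}}R_k$ and $\bar W=\sup_{t\le T}W_t\ge1$. Since $n\le C\log J$,

$$G\le\mathbb E\big[\bar N^2\min(1,C\bar W\log J/m)^{2p}\big].\tag{19}$$

The variable $\bar N$ is at most $N_T$ plus a geometric variable. Hence $\mathbb E[\bar N^2\mathbf 1_{\{\bar N>\log^2J\}}]\le J^{-2}$ for large $J$.

For $0<z\le2p$, we may replace the power $2p$ in (19) by $z$. Integrating (2) gives $\mathbb E\min(\bar W,J)^z\le(1+z\log J)e^{T\psi_f(z)_+}$. Therefore

$$G\le J^{-2}+\log^4J\,(1+z\log J)\Big(\frac{C\log J}m\Big)^ze^{T\psi_f(z)_+}.\tag{20}$$

In case (M), take $z=z_\tau$, $p=\lceil z/2\rceil$ and $m=J^{\alpha\gamma}$, with $\alpha>1$ close to $1$. By (6), (17) and (20),

$$J\mathcal I\le o(1)+J^{(1-\alpha)(1+\tau\psi(z))+o(1)}\to0.$$

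We apply (14) and let $\alpha\downarrow1$.

In case (S), define $s_J$ and $\ell_J$ as in Section 3.2. Fix $\alpha\in(0,1)$ and take

$$z=\frac{\alpha\log s_J}{\log\bar x},\qquad p=\lceil z/2\rceil=O(\log\log J),\qquad\log m=\alpha^{-2}\ell_J\log\bar x.$$

Then $m^z=J^{1/\alpha}$ and $T\psi_f(z)\le\lambda T\bar x^z=\lambda Ts_J^\alpha=o(\log J)$. Moreover, $(Cp)^{Cp}(C\log J)^z=J^{o(1)}$. Hence

$$J\mathcal I\le o(1)+J^{1-1/\alpha+o(1)}\to0.$$

We apply (14), note that $\log p=o(\ell_J)$, and let $\alpha\uparrow1$.

Finally, if $\bar x\le1$, then $\bar W=1$. By (17) and (19),

$$J\mathcal I\le J\log^2J\,(Cp)^{Cp}\,(C\log J/m)^{2p}.$$

This tends to zero for $p=\lceil\log J\rceil$ and $m=(\log J)^{C_1}$ with $C_1$ large. Then (14) gives $\mathcal R_J\ge(\log J)^{-C}$. ∎

### 3.4. Proof of Theorem 4

The loss is bounded, so we may assume $m_0\ge2$. The variable $\mathcal N_m$ is binomial with mean $J_1\rho_m$, and $J/3\le J_1\le J/2$. By (4), $J_1\rho_{m_0}\ge2m_0^{2\beta+1}$. Chebyshev's inequality gives

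$$\mathbb P(\hat m<m_0)\le2m_0^{-2\beta-1}.$$

Let $m\ge m_0$ be a power of two. The event $\{\hat m=m\}$ implies $\mathcal N_m\ge m^{2\beta+1}$. There are two cases.

- If $J_1\rho_m\le m^{2\beta+1}/2$, Chebyshev's inequality gives $\mathbb P(\hat m=m)\le2m^{-2\beta-1}$.
- Otherwise, since $e_m$ is nonincreasing, $J_1e_m\le m_0^{2\beta+1}/4\le J_1\rho_m/2$. Theorem 1 then applies to the second group of channels. By independence and Markov's inequality,
$$\mathbb E\big[\|\hat f_m-f\|^2\mathbf 1_{\{\hat m=m\}}\big]\le C\Big(m^{-2\beta}+\frac m{J\rho_m}\cdot\frac{J_1\rho_m}{m^{2\beta+1}}\Big)\le Cm^{-2\beta}.$$

In both cases, the event $\{\hat m=m\}$ contributes at most $Cm^{-2\beta}$ to the risk. Summing over the powers of two $m\ge m_0$ concludes the proof. ∎

## 4. Conclusion and perspectives

Under Gaussian additive noise, an arbitrarily small proportion of beneficial jumps makes a polynomial rate possible. The rate is determined by the few channels that rise to a high level. This is an asymptotic statement: when beneficial jumps are rare or small, $\kappa$ is large and the convergence is slow.

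Several questions remain. Our procedure takes $\beta$ as known, and our proofs use that the support of $f$ avoids $0$. In cases (M) and (S), we determine the rate only to first order in the exponent. When $X\le1$, we prove only a lower bound. Finally, for an ordinary smooth noise of degree $a<\kappa/2$, we expect direct deconvolution of the first observations to be better, with $\kappa$ replaced by $2a$.

## Appendix A. Useful lemmas

**Lemma 5.** *For every $A>0$, there is $C_A$ such that $\|\mathcal K\phi_{u,a}-\phi_{u,a}\|_\infty\le C_Aa^{-A}$ whenever $a\ge16$ and $|u|\le ab/2$.*

*Proof.* If $x\le a/2$, then $\phi_{u,a}(x)=0$ and $|\mathcal K\phi_{u,a}(x)|\le\int_{|z|\ge a/2}|K|\le C_Aa^{-A}$.

Let $x>a/2$. For $|z|\le\sqrt a\le x/2$, write $\phi_{u,a}(x-z)=x^{\mathrm iu}e^{-\mathrm iuz/x}F(z)$, where

$$F(z)=\chi\Big(\frac{x-z}a\Big)e^{\mathrm i\omega(z)},\qquad\omega(z)=u\Big(\log\Big(1-\frac zx\Big)+\frac zx\Big).$$

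On this range, $|\omega'|\le Ca^{-1/2}$, and $|\omega^{(j)}|\le C_ja^{1-j}\le C_ja^{-j/2}$ for $j\ge2$. Hence $|F^{(j)}|\le C_ja^{-j/2}$ for all $j$.

Since $|u/x|\le b$, the function $K(z)e^{-\mathrm iuz/x}$ has integral $1$, and all its higher moments vanish. It therefore integrates the Taylor polynomial of $F$ at $0$ of degree $j-1$ to $F(0)=\chi(x/a)$. The Taylor remainder on $\{|z|\le\sqrt a\}$ contributes $O(a^{-j/2})$. On $\{|z|>\sqrt a\}$, both $\phi_{u,a}(x-z)$ and the polynomial contribute $O(a^{-A})$, because $K$ is a Schwartz function. We conclude by taking $j\ge2A$. ∎

**Lemma 6.** *Uniformly over $f\in\mathcal S(L)$,*

$$\sup_u(1+u^2)^\beta|\mathcal M_f(u)|^2+\sum_{k\in\mathbb Z}(1+k^2\delta^2)^\beta|\mathcal M_f(k\delta)|^2\le C.$$

*Moreover, for $l\ge r$ and $j\le\lceil2\beta+1\rceil$, the function $g^{*l}$ is of class $C^j$ and $\|(g^{*l})^{(j)}\|_1\le C$.*

*Proof.* The function $g$ is unchanged when multiplied by a fixed smooth cutoff. Thus $\mathcal M_f=\mathcal M_f*\Phi$ for a fixed Schwartz function $\Phi$. The Cauchy–Schwarz inequality and the bound $1+u^2\le2(1+v^2)(1+(u-v)^2)$ give

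$$(1+u^2)^\beta|\mathcal M_f(u)|^2\le C\int(1+v^2)^\beta|\mathcal M_f(v)|^2\,(1+(u-v)^2)^\beta|\Phi(u-v)|\,dv.$$

Taking the supremum over $u$, or summing over $u\in\delta\mathbb Z$, proves the first statement.

Since $r\beta\ge2\beta+4>j+1$, we have $\int|u|^j|\mathcal M_f(u)|^rdu\le C$. Hence $(g^{*r})^{(j)}$ is continuous and bounded, and its support lies in $[-r\log B,r\log B]$. Further convolution with $g$ does not increase its $L^1$ norm. ∎

**Lemma 7.** *Every compact interval of positive length supports a density $\zeta\in C^\infty(\mathbb R)$, positive in the interior of the interval, such that $\int(\zeta^{(j)})^2/\zeta\le(Cj)^{Cj}$ for all $j\ge1$.*

*Proof.* By an affine change of variables, it suffices to treat $[0,1]$. Put $d=x(1-x)$, and take $\zeta(x)$ proportional to $e^{-1/d}$ on $(0,1)$.

On the complex disc $|z-x|\le d^2/4$, we have $|z(1-z)-d|\le d^2/2$. Therefore $|1/(z(1-z))-1/d|\le1$ on this disc. Cauchy's estimate gives

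$$|\zeta^{(j)}(x)|\le e\,j!\,(4/d^2)^j\,\zeta(x).$$

The result follows from $d^{-4j}e^{-1/d}\le(4j)^{4j}$. ∎
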